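# Minimum Relative Entropy Distributions That Concentrate Around a Large Mean Have Gaussian Jacobi Parameters on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q$ be a prior whose right tail is unbounded and decays faster than any exponential, and let $p_\mu$ be the distribution of mean $\mu$ closest to $q$ in relative entropy. The shape of $p_\mu$ need not converge as $\mu\to\infty$. We ask whether it is Gaussian *on average*. We use a system of shape coordinates, equivalent to the standardized moments, built from the Jacobi parameters of $p_\mu$. We show that their averages over $\mu\in[M,2M]$ all tend to the Gaussian values if and only if the standard deviation of $p_\mu$ is $o(\mu)$. This holds for every prior with a Weibull-type tail, however irregular. The proof rests on a sharp bound for the spacing of zeros of orthogonal polynomials. For natural selection we obtain, under the same condition, an averaged $H$-theorem for a Hankel-determinant entropy.

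## Introduction

The relative entropy of a distribution $p$ with respect to a prior $q$ is $D(p\Vert q)=\int\ln(dp/dq)\,dp$. Jaynes' rule of inference [1] selects the $p$ that minimizes it subject to the available constraints. When the mean is constrained to equal $\mu$, the rule returns the exponential tilt

$$
dp_\mu(x)=e^{\lambda x-\psi(\lambda)}\,dq(x),\qquad \psi(\lambda)=\ln\int e^{\lambda x}dq(x),\qquad \psi'(\lambda)=\mu. \tag{1}
$$

We write $\sigma_\mu^2=\psi''(\lambda)$ for its variance and $g_\mu$ for its shape, that is, its rescaling to zero mean and unit variance.

Smerlak [2] argued that $g_\mu$ tends to the standard Gaussian $\phi$ whenever the prior has a Weibull-type tail,

$$
-\ln q([x,\infty))\sim Cx^\alpha\qquad(x\to\infty),\quad C>0,\ \alpha>1. \tag{2}
$$

The argument differentiates an asymptotic relation several times, and (2) alone does not allow this. Consider the smooth, log-concave prior

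$$
q(x)\propto e^{-x^2/2}\left(1+\tfrac13\cos x\right). \tag{3}
$$

It satisfies (2). Increasing $\lambda$ by $2\pi$ translates its tilt by $2\pi$, so $g_\mu$ is periodic in $\mu$ and is never Gaussian.

The convergent case is well understood. Balkema, Klüppelberg and Resnick showed that limits of tilts are normal or gamma, and described the domains of attraction [3,4]; see [5] for recent criteria in terms of cumulants. They also showed that along subsequences any law can occur [3]. This suggests that nothing universal remains outside the domains of attraction.

Here we ask whether the Gaussian survives there on average over $\mu$. For the cumulants the answer is no, already for (3). We show that the answer is yes for suitably normalized Jacobi parameters, the recurrence coefficients of the orthogonal polynomials of $p_\mu$. Among priors with an unbounded, superexponentially decaying right tail, the exact condition is $\sigma_\mu/\mu\to0$, which (2) implies. A law of large numbers for the tilts is thus equivalent to an averaged central limit theorem.

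The question has a natural reading in evolutionary theory, where (1) is a fitness distribution after selection has acted for a time $\lambda$ [2,6,7]. In the second part of the paper we derive predictions for selection that need no smoothness of the initial population. We also treat a Brownian particle dragged across a rough landscape.

## Main result

Throughout, $q$ is a probability measure on $\mathbb R$ with infinite support, and $\psi(\lambda)<\infty$ for all $\lambda>0$. No density is assumed. Tilts are taken with $\lambda$ in the interior of $\{\psi<\infty\}$. If the support is unbounded above, every large $\mu$ is the mean of a tilt.

The monic orthogonal polynomials of $p_\mu$ satisfy

$$
xP_n=P_{n+1}+b_nP_n+a_n^2P_{n-1},
$$

with $P_{-1}=0$ and $a_n>0$ for $n\ge1$. Here $b_0=\mu$ and $a_1=\sigma_\mu$. (The classical facts on orthogonal polynomials used below can be found in [8].) For $n\ge1$ define

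$$
\beta_n=\frac{a_n^2}{\sigma_\mu^2},\qquad \gamma_n=\frac{a_n(b_n-b_{n-1})}{\sigma_\mu^2}. \tag{4}
$$

These numbers depend only on $g_\mu$. In terms of its cumulants $\kappa_j$,

$$
\beta_1=1,\qquad\gamma_1=\kappa_3,\qquad\beta_2=2+\kappa_4-\kappa_3^2. \tag{5}
$$

The first $j$ terms of the sequence $\gamma_1,\beta_2,\gamma_2,\beta_3,\dots$ and the moments of $g_\mu$ of orders $3,\dots,j+2$ determine each other continuously. By Favard's theorem, every sequence with real $\gamma_n$ and positive $\beta_n$ comes from some standardized law. The Gaussian corresponds to the Hermite values $\beta_n=n$, $\gamma_n=0$.

For a function $f$ of the mean, put

$$
\langle f\rangle_M=\frac1M\int_M^{2M}f(\mu)\,d\mu,\qquad s_M=\max_{M/2\le\mu\le3M}\sigma_\mu .
$$

**Theorem 1.** *Suppose that the support of $q$ is unbounded above. The following are equivalent:*

*(a) $\sigma_\mu/\mu\to0$ as $\mu\to\infty$;*

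*(b) $\langle\beta_n\rangle_M\to n$ and $\langle\gamma_n\rangle_M\to0$ as $M\to\infty$, for every $n\ge1$;*

*(c) $\langle\beta_2\rangle_M\to2$.*

*When they hold, for each $n$ and all large $M$,*

$$
|\langle\beta_n\rangle_M-n|\le2n(n-1)\frac{s_M}{M},\qquad|\langle\gamma_n\rangle_M|\le2n\frac{s_M}{M}. \tag{6}
$$

*The tail condition (2) implies (a). If moreover $-\ln q([x,\infty))=Cx^\alpha+O(x^\rho)$ with $0\le\rho<\alpha$, then $s_M/M=O(M^{-(\alpha-\rho)/2})$.*

The averaged coordinates are themselves the coordinates of a standardized law. Statement (b) says that any choice of such laws converges to $\phi$ with all its moments.

We begin the proof by showing that $\beta_n$ and $\gamma_n$ are derivatives with respect to $\mu$. Let a dot denote $d/d\lambda$, and put $h_n=\int P_n^2e^{\lambda x}dq$, so that $a_n^2=h_n/h_{n-1}$. Since $\dot P_n$ has degree less than $n$, differentiating the orthogonality relations gives

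$$
\dot h_n=b_nh_n,\qquad \dot P_n=-a_n^2P_{n-1}.
$$

Let $B_n=b_0+\dots+b_{n-1}$. This is the sum of the zeros of $P_n$, so the coefficient of $x^{n-1}$ in $P_n$ is $-B_n$. We obtain the classical identities

$$
\dot B_n=a_n^2,\qquad 2\dot a_n=a_n(b_n-b_{n-1}). \tag{7}
$$

Dividing by $\dot\mu=\sigma_\mu^2$ gives

$$
\beta_n-n=\frac{d}{d\mu}(B_n-n\mu),\qquad\gamma_n=2\,\frac{da_n}{d\mu}. \tag{8}
$$

We must therefore bound $B_n-n\mu$ and $a_n$. These involve moments of order up to $2n$, divided by Hankel determinants that can be arbitrarily small, whereas (a) concerns only the variance. The following inequality supplies the link.

**Theorem 2.** *Let $n\ge2$, and let $u<v$ be consecutive zeros of the $n$-th orthogonal polynomial of a tilt $p_\mu$. Then every tilt $p_\nu$ of the same prior satisfies*

$$
(\nu-u)(v-\nu)\le\sigma_\nu^2. \tag{9}
$$

*Proof.* Write $dp_\nu\propto e^{tx}dp_\mu$ and $w(x)=(x-u)(x-v)$. The polynomial $P_n^2/w$ is monic of degree $2n-2$. It has simple zeros at $u,v$ and double zeros at the other zeros of $P_n$. Let $R$ be the Hermite interpolant of $e^{tx}$ at these points, with these multiplicities, so that $\deg R\le2n-3$. By the remainder formula, for each real $x$ there is a real $\xi$ such that

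$$
w(x)\left(e^{tx}-R(x)\right)=\frac{t^{2n-2}e^{t\xi}}{(2n-2)!}\,P_n(x)^2\ \ge0 .
$$

Gauss quadrature for $p_\mu$ at the zeros $x_i$ of $P_n$ has positive weights $\omega_i$ and is exact up to degree $2n-1$. Hence

$$
\int w\,e^{tx}dp_\mu\ \ge\int wR\,dp_\mu=\sum_i\omega_i\,w(x_i)\,e^{tx_i}\ \ge0,
$$

where the last step uses that no $x_i$ lies in $(u,v)$. Thus $0\le\int w\,dp_\nu=\sigma_\nu^2+w(\nu)$, which is (9). ∎

Equality holds for $n=2$ and $\nu=\mu$. Pairing Hermite interpolation with Gauss quadrature is the device behind Markov's error formula and the Chebyshev–Markov–Stieltjes inequalities [8]. Here it compares two different members of the exponential family.

Let $K$ be the interior of the convex hull of the support of $q$; it contains the zeros of all the $P_n$. Given $s>0$, call $\mu$ *$(n,s)$-controlled* if every $\nu\in K$ with $|\nu-\mu|\le2ns$ is the mean of a tilt with $\sigma_\nu\le s$. We claim that at such a point

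$$
|B_n-n\mu|\le n(n-1)s,\qquad a_n\le ns,\qquad|b_n-\mu|\le2ns. \tag{10}
$$

To see this, fix $2\le k\le n+1$ and let $x_1<\dots<x_k$ be the zeros of $P_k$. Quadrature expresses $\mu$ as a convex combination of them, so $x_1\le\mu\le x_k$.

Suppose that some gap between consecutive zeros is longer than $2s$, and choose such a gap $[u,v]$ at minimal distance from $\mu$. If this distance is positive, the segment joining $\mu$ to $[u,v]$ is covered by at most $k-2$ gaps, each of length at most $2s$. So in all cases the point $\nu$ of $[u+s,v-s]$ nearest to $\mu$ satisfies $|\nu-\mu|\le(2k-3)s<2ns$. But

$$
(\nu-u)(v-\nu)\ge s(v-u-s)>s^2\ge\sigma_\nu^2,
$$

contradicting (9). All gaps therefore have length at most $2s$.

Taking $k=n$, we get $B_n-n\mu\le\sum_i(x_i-x_1)\le n(n-1)s$, and the lower bound is symmetric. (The case $n=1$ is trivial.) Taking $k=n+1$, the zeros are the eigenvalues of the tridiagonal symmetric matrix $J$ with diagonal $b_0,\dots,b_n$ and off-diagonal $a_1,\dots,a_n$. They lie in an interval of length $2ns$, so $\Vert J-c\Vert\le ns$, where $c$ is the midpoint of that interval. Every entry of $J-c$ is then at most $ns$ in absolute value. This completes the proof of (10).

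Combining (8) and (10), for any two $(n,s)$-controlled points $\mu_1<\mu_2$ we have

$$
\left|\int_{\mu_1}^{\mu_2}(\beta_n-n)\,d\mu\right|\le2n(n-1)s,\qquad\left|\int_{\mu_1}^{\mu_2}\gamma_n\,d\mu\right|\le2ns. \tag{11}
$$

These bounds do not grow with the length of the interval. We show in the next section that the constants in (10) and (11) are optimal.

We can now prove the equivalences in Theorem 1. Under (a) we have $2ns_M\le M/2$ for large $M$. Both $M$ and $2M$ are then $(n,s_M)$-controlled, and (11) gives (6) and hence (b). Clearly (b) implies (c).

For the remaining implication, put $V(\mu)=\sigma_\mu^2$. By (7) and (8),

$$
V'=b_1-b_0=B_2-2\mu,\qquad V''=\beta_2-2. \tag{12}
$$

Thus (c) says that $V'(2M)-V'(M)=o(M)$. Summing over dyadic scales gives $V'(\mu)=o(\mu)$. Hence $V(\mu)=o(\mu^2)$, which is (a).

It remains to estimate the variance from the tail. For $0<h<\lambda$ put $\Delta=\psi(\lambda+h)+\psi(\lambda-h)-2\psi(\lambda)$. Let $X,X'$ be independent with law $p_\mu$. Since $\cosh\sqrt y$ is convex in $y\ge0$, Jensen's inequality gives

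$$
e^{\Delta}=\mathbb E\cosh\big(h(X-X')\big)\ge\cosh(\sqrt2\,h\sigma_\mu).
$$

Therefore

$$
\sqrt2\,h\,\sigma_\mu\le\Delta+\ln2. \tag{13}
$$

Put $\bar\alpha=\alpha/(\alpha-1)$, and write $\max_{x\ge0}(\lambda x-Cx^\alpha)=c_0\lambda^{\bar\alpha}$, with maximizer $x_\lambda$. Under (2), Kasahara's theorem [9] gives $\psi(\lambda)\sim c_0\lambda^{\bar\alpha}$. Because $\psi$ is convex, this relation may be differentiated once. So $\mu\sim x_\lambda$, and $\lambda^{\bar\alpha}\asymp\lambda\mu\asymp\mu^\alpha$.

Take $h=\delta\lambda$ with $0<\delta\le1/2$ fixed. Then $\Delta\le(C'\delta^2+o(1))\lambda\mu$, with $C'$ independent of $\delta$. By (13), $\limsup\sigma_\mu/\mu\le C'\delta$. Letting $\delta\to0$ proves (a).

When the remainder in (2) is $O(x^\rho)$, we use

$$
e^{\psi(\lambda)}=\lambda\int_{\mathbb R}e^{\lambda x}q([x,\infty))\,dx .
$$

The range $x<0$ contributes at most $1$. For large $\lambda$ and $x>2x_\lambda$, the integrand is at most $\exp(c_0\lambda^{\bar\alpha}-cx^\alpha)$ for some $c>0$. On $[0,2x_\lambda]$ the remainder is uniformly $O(x_\lambda^\rho)$, and Laplace's method gives

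$$
\lambda\int_0^{2x_\lambda}e^{\lambda x-Cx^\alpha}dx\asymp\lambda^{\bar\alpha/2}e^{c_0\lambda^{\bar\alpha}}.
$$

It follows that $\psi(\lambda)=c_0\lambda^{\bar\alpha}+\frac{\bar\alpha}2\ln\lambda+O(x_\lambda^\rho)$. Hence $\Delta=O(\delta^2\mu^\alpha+\mu^\rho)$ uniformly in $0<\delta\le1/2$, and (13) yields $\sigma_\mu/\mu=O(\delta+\mu^{\rho-\alpha}/\delta)$. Choosing $\delta=\mu^{-(\alpha-\rho)/2}$ completes the proof of Theorem 1. ∎

For $\rho=0$ the rate is $M^{-\alpha/2}$. This is the order predicted in [2] for the skewness, now obtained on average with no regularity assumption.

We end the section with two examples. For the periodic prior (3), the skewness is not identically zero, since $\psi$ is not quadratic. By (5) and Theorem 1,

$$
\lim\langle\kappa_4\rangle_M=\lim\langle\kappa_3^2\rangle_M>0 .
$$

So the cumulants do not average to their Gaussian values, and the choice of coordinates matters.

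Next, let $q$ put mass proportional to $e^{-x^2/2}$ on each perfect square $x$. This prior satisfies (2). For $\lambda\in[k^2,(k+1)^2]$, all atoms other than these two contribute $O(e^{-ck^2})$ to each moment of the tilt. Thus, for all but a vanishing fraction of $\mu\in[M,2M]$, the shape is nearly a two-point law and $\beta_2$ is nearly $0$. Theorem 1 says that the rare remaining values of $\mu$ bring the limiting average back to exactly $2$.

## Representation as a Toda lattice

With $\lambda$ as time, (7) can be rewritten as

$$
\dot b_n=a_{n+1}^2-a_n^2,\qquad\dot a_n=\tfrac12a_n(b_n-b_{n-1}),\qquad a_0=0 .
$$

These are the equations of the semi-infinite Toda lattice. Their solution by exponential tilting is due to Moser [10] for finite chains and to Berezanskii [11] for semi-infinite ones. The associated tau functions are given by Heine's formula,

$$
\tau_n(\lambda)=h_0\cdots h_{n-1}=\frac1{n!}\int\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^ne^{\lambda x_i}dq(x_i). \tag{14}
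$$

We have $(\ln\tau_n)'=B_n$ and $(\ln\tau_n)''=a_n^2$. Thus $B_n$ and $a_n^2$ are the mean and variance of $x_1+\dots+x_n$ under the normalized integrand of (14).

In this language, (10) says that the first bond of the chain controls all the others. If $\psi$ is finite on $\mathbb R$, every point of $K$ is the mean of a tilt, and so

$$
\sup_\lambda a_n(\lambda)\le n\,\sup_\lambda a_1(\lambda). \tag{15}
$$

Likewise, for support unbounded above, $a_1/b_0\to0$ as $\lambda\to\infty$ forces $a_n/b_0\to0$ and $b_n/b_0\to1$ for every $n$.

Let us show that *none of the constants in (10), (11) and (15) can be lowered*. Fix $n$, and let $q$ give each integer $k$ a mass proportional to $\exp[-A(k^2+n^2|k|)]$, where $A\to\infty$. At $\lambda=A\theta$ the tilted weights are proportional to $e^{-AE_\theta(k)}$, with

$$
E_\theta(k)=k^2+n^2|k|-\theta k .
$$

The second differences of $E_\theta$ are at least $2$. If $k_0$ is a minimizer, then $E_\theta(k_0\pm j)-E_\theta(k_0)\ge j(j-1)$, and at least one neighbor of $k_0$ has excess at least $1$. Every tilt therefore sits on two adjacent integers, up to a contribution $O(e^{-A})$ to its second moment about their midpoint, uniformly in $\theta$. We may thus take $s=\frac12+o(1)$ at every $\mu$.

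For fixed $\theta$, dominated convergence shows that the ensemble (14) concentrates, with its moments, on the sets of distinct integers that minimize $\sum_i E_\theta(x_i)$. We use three values of $\theta$.

- At $\theta=n^2$, the unique minimizing set of size $j\le n+1$ is $\{0,\dots,j-1\}$. Hence $\mu\to0$, $B_n\to n(n-1)/2$, $b_n\to n$ and $a_n\to0$.
- At $\theta=-n^2$, symmetry gives $\mu\to0$ and $B_n\to-n(n-1)/2$.
- At $\theta=n^2+n$, the minimizing sets of size $n$ are $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$. They have equal weights and their sums differ by $n$, so $a_n\to n/2$.

The first and third values saturate (10) and (15) in the limit. By (8), the first two values saturate the first bound in (11), and the first and third saturate the second bound.

The long-time behavior of the semi-infinite lattice with bounded data was studied by Deift, Li and Tomei [12]. Unbounded support corresponds to unbounded data, for which see [13] on the construction of the flow. Bounds on the spacing of zeros, such as those of Last and Simon [14], use transfer matrices or local regularity of the measure. Inequality (9) needs neither, but it does not improve with the degree. Finally, for power series distributions, condition (a) defines the "clans" of Cantón, Fernández, Fernández and Maciá [15], who relate it to the asymptotics of uncentered moments. Theorem 1 shows that it also constrains the standardized shape, at every order.

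## Applications

### Driven Brownian particle

Consider an overdamped particle at temperature $T$ in the potential $\frac k2x^2+U(x)-Fx$, where $k>0$ and $F$ is an applied force. Of the landscape $U$ we assume only that it is Lipschitz with constant $L$. As $F$ varies, the equilibrium distributions run through the tilts of a single prior, with $\lambda=F/T$. Example (3) shows that they need not become Gaussian at large force.

Integration by parts gives $k\sigma_\mu^2+\mathrm{Cov}(x,U')=T$. Hence $k\sigma_\mu^2\le T+L\sigma_\mu$, and $\sigma_\mu\le L/k+\sqrt{T/k}$ at every force. By (11), any quasi-static sweep that moves the mean position from $\mu_1$ to $\mu_2$ obeys

$$
\left|\int_{\mu_1}^{\mu_2}\beta_n\,d\mu-n(\mu_2-\mu_1)\right|\le2n(n-1)\left(\frac Lk+\sqrt{\frac Tk}\right).
$$

For stationary random landscapes, statistical tilt symmetry shows that disorder averages of the unnormalized thermal cumulants of order two and higher equal those of the bare trap [16]. The relation above concerns the standardized shape, and it holds for each individual landscape.

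### Natural selection

In a population with initial fitness distribution $q$, selection produces after time $t$ the tilt with $\lambda=t$. The case $n=1$ of $\dot B_n=a_n^2$ is Fisher's fundamental theorem [17]. By (14), the general case is the same theorem for groups of $n$ individuals, weighted by their diversity $\prod_{i<j}(x_i-x_j)^2$. An average over $\mu$ is an average per unit of mean fitness gained.

Refs. [2,7] ask for a Lyapunov function for the evolution of the shape. The closed orbit (3) rules out a strictly monotone one on the class (2). There is, however, an entropy inequality on average. For a shape $g$ with moments $m_j$, define the Hankel entropy

$$
H_n(g)=\ln\det(m_{i+j})_{0\le i,j\le n}=\sum_{k=2}^n(n+1-k)\ln\beta_k,\qquad n\ge2 .
$$

Up to an additive constant, this is the logarithm of the expected diversity of $n+1$ individuals drawn from $g$. Unlike Shannon entropy, it is not maximized by $\phi$ among standardized laws; indeed it is unbounded above. The following inequality is therefore a property of the dynamics.

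**Theorem 3.** *Suppose that the support of $q$ is unbounded above and $\sigma_\mu/\mu\to0$. Then for every $n\ge2$,*

$$
\limsup_{M\to\infty}\,\langle H_n(g_\mu)\rangle_M\le H_n(\phi).
$$

*If $\langle H_n(g_\mu)\rangle_M\to H_n(\phi)$ for some $n\ge2$, then for every weak neighborhood of $\phi$, the fraction of $\mu\in[M,2M]$ for which $g_\mu$ lies in that neighborhood tends to one.*

*Proof.* Let $G(y)=y-1-\ln y\ge0$, a function familiar from the sum rules of Killip and Simon [18]. Theorem 1 gives

$$
H_n(\phi)-\langle H_n(g_\mu)\rangle_M=\sum_{k=2}^n(n+1-k)\,\langle G(\beta_k/k)\rangle_M+o(1),
$$

which proves the inequality.

Suppose that the left side tends to zero. Then $\langle G(\beta_2/2)\rangle_M\to0$. For each $\epsilon>0$ there is a $C_\epsilon$ such that $|y-1|\le\epsilon+C_\epsilon G(y)$ for all $y>0$. By (12), it follows that

$$
\eta_M:=\frac1M\int_{M/2}^{4M}|V''|\,d\mu\to0 .
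$$

By the Hardy–Littlewood maximal inequality, all $\mu\in[M,2M]$ outside a set of measure $O(\sqrt{\eta_M}\,M)$ satisfy

$$
\int_{\mu-r}^{\mu+r}|V''|\le\sqrt{\eta_M}\;r\qquad\text{for all }0<r\le M/2 .
$$

It suffices to show that $g_\mu\to\phi$ along any sequence of such points with $M\to\infty$.

The tilt of $g_\mu$ with mean $z$ has variance $W(z)=V(\mu+\sigma_\mu z)/\sigma_\mu^2$. Taylor's formula gives

$$
|W(z)-1-\gamma_1z|\le\sqrt{\eta_M}\,z^2\qquad\text{for }|z|\le M/(2\sigma_\mu),
$$

and this range exhausts $\mathbb R$. For any fixed $Z>0$, positivity of $W(\pm Z)$ forces $\limsup|\gamma_1|\le1/Z$. Hence $\gamma_1\to0$, and $W\to1$ locally uniformly.

The parameter of the tilt with mean $z$ is $\int_0^zdy/W(y)$, which therefore tends to $z$ locally uniformly. This function of $z$ is the inverse of the derivative of the cumulant-generating function of $g_\mu$. That generating function thus converges to $\theta^2/2$ at every real $\theta$, and so $g_\mu\to\phi$. ∎

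The last step, from a locally constant variance to normality, is the standard one [3,4].

When fitness is bounded above, the relevant limits are reflected gamma laws, and convergence to one of them requires regular variation at the top of the support [4,7]. The gamma law with shape parameter $d$ has the Laguerre values $\beta_n=n+n(n-1)/d$. These values also survive on average under a logarithmic hypothesis alone, if we average per unit of information gained.

**Theorem 4.** *Let $q$ be supported on $(-\infty,0]$, and suppose that $\ln q([-r,0])/\ln r\to d\in(0,\infty)$ as $r\downarrow0$. Let $I(t)$ be the relative entropy, with respect to $q$, of the tilt at time $t$. Then for every $n\ge1$,*

$$
\frac1{I(t)}\int_1^t\beta_n\,dI\ \longrightarrow\ n+\frac{n(n-1)}d\qquad(t\to\infty).
$$

*Proof.* Put $c_n=n(n+d-1)$ and $Q_n=\ln\tau_n$, and fix $0<\epsilon<1$. We first show that $Q_n(t)\sim-c_n\ln t$.

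In (14), configurations inside $[-t^{\epsilon-1},0]$ contribute at most $t^{-(1-\epsilon)c_n+o(1)}$. For any other configuration, put $y=\max_i|x_i|>t^{\epsilon-1}$. For large $t$ its integrand is at most $y^{n(n-1)}e^{-ty}\le e^{-t^\epsilon}$.

For the lower bound, place one point in each of the shells

$$
t^{-1-(2i+1)\epsilon}<|x|\le t^{-1-2i\epsilon},\qquad i=0,\dots,n-1 .
$$

The $i$-th shell has mass $t^{-d(1+2i\epsilon)+o(1)}$. For large $t$, points in different shells are at least $t^{-1-2n\epsilon}$ apart, and $e^{tx}\ge e^{-1}$ on every shell. Hence $\tau_n(t)\ge t^{-(1+2n\epsilon)c_n+o(1)}$. Since $\epsilon$ is arbitrary, $Q_n(t)\sim-c_n\ln t$.

The function $Q_n$ is convex and decreasing, so

$$
0\ge tQ_n'(t)\ge t\,\frac{Q_n(t)-Q_n(t^{1-\epsilon})}{t-t^{1-\epsilon}}=-(\epsilon c_n+o(1))\ln t .
$$

Therefore $I_n:=tQ_n'-Q_n\sim c_n\ln t$. Finally, $I_1=I$ and $dI_n=t\,a_n^2\,dt=\beta_n\,dI$. The average in the statement equals $(I_n(t)-I_n(1))/I_1(t)$, which tends to $c_n/c_1$. ∎

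For example, the middle-thirds Cantor measure on $[-1,0]$ is not regularly varying at $0$. Its coefficients $\beta_n$ nevertheless average to those of a gamma law with $d=\ln2/\ln3$.

## Conclusion

A Weibull-type tail does not make minimum relative entropy distributions converge to a Gaussian, but it does make their shape coordinates (4) converge on average to the Gaussian values. Among priors with an unbounded, superexponentially decaying right tail, this happens exactly when $\sigma_\mu=o(\mu)$. The Toda equations turn the averages into boundary terms, and inequality (9) bounds those terms by the variance alone, with optimal constants. That inequality uses the ordering of zeros on the line, and we do not know a counterpart for priors in several dimensions.
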